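# A Sharp Condition Number Threshold for Initialization in Nonconvex Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how ill-conditioned a loss function can be before nonconvex low-rank matrix estimation becomes impossible to initialize. The setting is that of Wang, Zhang and Gu (2016): the loss is $\mu$-strongly convex and $L$-smooth between matrices of rank $r$. Their initialization requires $L/\mu<4/3$, and the largest range we know of in later work is $L/\mu<2$. We show that the limit over all algorithms is $2+\sqrt2$. Above this value, every randomized algorithm needs $e^{\Omega(rd)}$ loss and gradient evaluations to estimate a $d\times d$ matrix with relative error below $0.9$. This holds without noise, already at rank one, and it matches exhaustive search up to the constant in the exponent. Below this value, we give an algorithm that converges linearly up to the statistical error, with a number of evaluations that depends on the rank but not on the dimension.

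## 1 Introduction

Nonconvex methods for low-rank matrix estimation usually have two stages. The first finds a rough estimate of the unknown matrix, and the second refines it by gradient descent on the factors. Wang, Zhang and Gu (2016) analyzed both stages for a general loss, assuming restricted strong convexity and smoothness with parameters $\mu$ and $L$. Their second stage is stated for every ratio $L/\mu$, whereas their first stage (Theorem 5.9 there) requires $L/\mu<4/3$. This relaxed earlier requirements of Bhojanapalli et al. (2015) and Park et al. (2016). It leaves open whether a better initialization could remove the restriction altogether.

In this paper, we show that it cannot, and we find the best possible constant. When $L/\mu>2+\sqrt2\approx3.414$, we construct a random loss that satisfies the restricted conditions, yet coincides near any given point with one fixed function, except with probability $e^{-\Omega(rd)}$. No algorithm can then do substantially better than exhaustive search. If the algorithm evaluates the loss only at matrices of rank at most $r$, as factorized and projected gradient methods do, the hard loss can even be taken strongly convex on the whole space.

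When $L/\mu<2+\sqrt2$, we show that the gradient at a suitable point always reveals a new direction correlated with the unknown matrix. This leads to an algorithm that halves its error with a dimension-free number of evaluations. At every fixed rank, the cost of initialization therefore jumps at $2+\sqrt2$ from $O(1)$ to $e^{\Theta(d)}$.

**Notation.** We write $\|\cdot\|$ for the Frobenius norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The $i$-th largest singular value is $\sigma_i$, and $\mathcal P_k$ is a truncated SVD of rank $k$. The set of matrices of rank at most $r$ is $\mathcal M$. For subspaces $\mathcal U,\mathcal V$, the space $\mathcal U\otimes\mathcal V$ consists of the matrices $X$ with $\mathrm{col}(X)\subseteq\mathcal U$ and $\mathrm{row}(X)\subseteq\mathcal V$. For a differentiable function $f$, let
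$$D_f(Z,X)=f(Z)-f(X)-\langle\nabla f(X),Z-X\rangle .$$
We call $f$ $\mu$-strongly convex if $D_f(Z,X)\ge\frac\mu2\|Z-X\|^2$ for all $X,Z$, and $L$-smooth if $D_f(Z,X)\le\frac L2\|Z-X\|^2$ for all $X,Z$.

## 2 Related Work

The initialization of Wang, Zhang and Gu (2016) is the singular value projection method of Jain et al. (2010). Zhang, Bi and Lavaei (2021) extended the original analysis of that method to general losses with $L/\mu<2$. Under exactly the conditions used here, Ha, Liu and Barber (2020) excluded spurious second-order stationary points for $L/\mu<2$. Larger ratios can be handled if the conditions are assumed at a rank that grows with $L/\mu$ (Jain et al., 2014; Liu and Barber, 2020), which is a stronger hypothesis.

Sharp constants are known for particular methods. When the Hessian is bounded in low-rank directions, the threshold for spurious local minima is $3$ (Zhang et al., 2018; McRae and Zhang, 2026), and projected gradient descent converges below it (T. Zhang, 2024). For least squares, the threshold for nuclear norm minimization is $3+2\sqrt2$ (Cai and Zhang, 2014). Liu and Barber (2020) proved lower bounds for the class of iterative thresholding methods. These negative results are the closest to ours, but each concerns one method or one family of methods. Ours applies to every algorithm that accesses the loss by evaluation.

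We use several existing ideas. The oracle model is that of Nemirovski and Yudin (1983), and hiding an instance by a random rotation is standard (Woodworth and Srebro, 2016). Blending a function into a symmetric one with a slowly varying cutoff follows the symmetry gap method of Vondrák (2013). Comparing a low-rank matrix against a flat spectrum also underlies the sharp examples of Cai and Zhang (2014). Our algorithm enumerates guesses in a growing subspace, in the spirit of core-set methods (Bădoiu et al., 2002). The new ingredients are the loss of Section 3.2.2, the removal of its gradient at the minimizer in Lemma A.4, and the test matrices in Section B.6.

## 3 Low-Rank Matrix Estimation

### 3.1 General Problem Setup

The unknown is a matrix $X^*\in\mathbb R^{d_1\times d_2}$ of rank at most $r$. The data enter through a continuously differentiable loss $\mathcal L:\mathbb R^{d_1\times d_2}\to\mathbb R$. A *query* at $X$ returns $\mathcal L(X)$ and $\nabla\mathcal L(X)$.

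An algorithm knows $r$, $\mu$, $L$ and an upper bound on $\|X^*\|$. It chooses each query, and finally an estimate $\widehat X$, as a measurable function of the previous answers and of its own randomness. Its computation is unrestricted. Its queries may have any rank unless we say otherwise.

### 3.2 Illustrative Examples

#### 3.2.1 Matrix Regression

For $\mathcal L(X)=\frac12\|y-\mathcal A(X)\|^2$, the restricted conditions amount to the restricted isometry property of order $2r$. A quadratic loss is determined by $d_1d_2+1$ queries of rank at most one. An exponential query lower bound must therefore use a loss that is not quadratic.

#### 3.2.2 A Loss That Conceals Its Minimizer

Let $d_1=d_2=d$ and $\mathcal F=\{F=F^\top:\ 0\preceq F\preceq I,\ \operatorname{tr}F\le r\}$. Define
$$h(W)=\max_{F\in\mathcal F}\Big\{\langle F,W\rangle-\tfrac12\|F\|^2\Big\},\qquad m(W)=h(W)-\operatorname{tr}W+\tfrac r2 .$$
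The gradient of $h$ is the projection onto $\mathcal F$, so $h$ and $m$ are convex and $1$-smooth. For an orthogonal projector $\Pi$ of rank $r$, put $X^*=\sqrt2\,\Pi$ and $J=2\Pi-I$, and let
$$g_\Pi(Z)=\tfrac12\|Z-X^*\|^2-\tfrac1{\sqrt2}\,m(JZ).\tag{3.1}$$
Since $J$ is orthogonal, $g_\Pi$ is $1$-smooth and $\mu_*$-strongly convex, where $\mu_*=1-1/\sqrt2=1/(2+\sqrt2)$. We will see that $X^*$ minimizes $g_\Pi$ over $\mathcal M$.

When (3.1) is expanded, the two multiples of $\langle\Pi,Z\rangle$ cancel:
$$g_\Pi(Z)=\tfrac12\|Z\|^2+r-\tfrac1{\sqrt2}\big(h(JZ)+\operatorname{tr}Z+\tfrac r2\big).\tag{3.2}$$
If $Z$ is nearly orthogonal to the range of $\Pi$, then $JZ\approx-Z$, and $\Pi$ almost disappears from the formula. We write $g_0$ for the function (3.2) with $-Z$ in place of $JZ$. It has the same curvature bounds, and it satisfies $g_0(O^\top ZO)=g_0(Z)$ for every orthogonal $O$.

## 4 The Proposed Algorithm

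Suppose that $L/\mu<2+\sqrt2$, and set
$$\theta=1-\frac\mu L,\qquad\omega=\sqrt2-2\theta>0,\qquad\tau=2^{-12}\omega,\qquad K=\Big\lceil\frac{2^{30}(r+2)}{\omega^2}\Big\rceil+1 .$$
We may assume $d_1,d_2\ge5r$. Otherwise we append rows and columns, and add to the loss $L/2$ times the sum of squares of the new entries. This preserves the conditions of Section 5.

Each stage explores a tree whose nodes are pairs of subspaces. The distance between two subspaces is the spectral norm of the difference of their orthogonal projectors.

---

**Algorithm 1** Subspace Search

**Input:** Loss $\mathcal L$, radius $R_0\ge\|X^*\|$, number of stages $S$.

Set $W_0=0$. For $s=0,\dots,S-1$:

1. Set $R=2^{-s}R_0$, and take $(\mathrm{col}(W_s),\mathrm{row}(W_s))$ as the root.
2. At every node $(\mathcal U,\mathcal V)$ of depth less than $K$:
   - Query $X=\mathcal P_r(X')$ for each $X'$ in a $(\tau R/2)$-net of $\{X'\in\mathcal U\otimes\mathcal V:\|X'-W_s\|\le3R\}$.
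   - For each resulting gradient $G$, form
   $$\widehat{\mathcal U}=\mathcal U+G\mathcal V+\mathrm{col}(\mathcal P_{5r}(G)),\qquad\widehat{\mathcal V}=\mathcal V+G^\top\mathcal U .$$
   - For each such pair, create the children $(\mathcal U+\mathcal S,\mathcal V+\mathcal S')$. Here $\mathcal S$ and $\mathcal S'$ range over $\frac12$-nets of the subspaces of dimension at most $r$ in $\widehat{\mathcal U}\cap\mathcal U^\perp$ and in $\widehat{\mathcal V}\cap\mathcal V^\perp$, respectively.
3. Let $W_{s+1}$ have the smallest loss among $W_s$ and the queries of this stage.

**Output:** $W_S$.

---

The purpose of the algorithm is to locate the threshold. Its constants are far too large for practical use, and we have not optimized them.

## 5 Main Theory

The first two conditions are Conditions 5.3 and 5.4 of Wang, Zhang and Gu (2016). By continuity, it makes no difference whether they are imposed at rank exactly $r$ or at most $r$.

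**Condition 5.1** (Restricted Strong Convexity). For all $X,Z\in\mathcal M$, $\ D_{\mathcal L}(Z,X)\ge\frac\mu2\|Z-X\|^2$.

**Condition 5.2** (Restricted Strong Smoothness). For all $X,Z\in\mathcal M$, $\ D_{\mathcal L}(Z,X)\le\frac L2\|Z-X\|^2$.

The third is their Condition 5.7, applied only at $X^*$. The noiseless case is $\epsilon=0$.

**Condition 5.3.** $\|\nabla\mathcal L(X^*)\|_2\le\epsilon$.

**Theorem 5.4** (Lower Bound). Let $L/\mu>2+\sqrt2$. There are constants $c,C>0$, depending only on $L/\mu$, such that the following holds for all $r\ge1$ and $d_1=d_2=d\ge Cr$. There is a random pair $(\mathcal L,X^*)$ that always satisfies Conditions 5.1–5.3 with $\epsilon=0$, where $X^*$ has $r$ equal nonzero singular values and $\|X^*\|=1$, such that every algorithm making at most $T$ queries satisfies
$$\mathbb P\big(\|\widehat X-X^*\|<0.9\big)\le2(T+1)e^{-crd}.$$
For algorithms whose queries lie in $\mathcal M$, the same holds with a loss that is, in addition, $\mu$-strongly convex on $\mathbb R^{d\times d}$.

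**Theorem 5.5** (Initialization). Let $L/\mu<2+\sqrt2$, and suppose that Conditions 5.1–5.3 hold. Then the output of Algorithm 1 satisfies
$$\|W_S-X^*\|\le\max\Big\{2^{-S}R_0,\ \frac{C_0\sqrt r\,\epsilon}{\omega L}\Big\},$$
where $C_0$ is a universal constant. The algorithm makes at most $Se^{Cr^5}$ queries, all in $\mathcal M$, where $C$ depends only on $L/\mu$.

**Remark 5.6.** The exponent $rd$ in Theorem 5.4 is optimal. The unit ball of $\mathcal M$ has a $\delta$-net of size $(C/\delta)^{O(rd)}$ (Candès and Plan, 2011). When $\epsilon=0$, the net point of smallest loss has error at most $\delta\sqrt{L/\mu}$. Thus, at fixed rank, constant accuracy costs $O(1)$ queries below the threshold and $e^{\Theta(d)}$ above it. For a fixed ratio $L/\mu$, the noise term in Theorem 5.5 has the same order as in Theorem 5.9 of Wang, Zhang and Gu (2016).

**Remark 5.7.** The proof of Theorem 5.4 shows that, with the stated probability, the loss equals a fixed function on a neighborhood of every query. Higher derivatives therefore do not help. The two versions of the theorem cannot be merged, because a cutting-plane method with unrestricted queries minimizes a convex loss in polynomially many steps.

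**Remark 5.8.** For our losses, $\nabla\mathcal L(0)$ is a multiple of the identity, and its Frobenius norm is of order $L\sqrt{d/r}$. Lemma C.2 of Wang, Zhang and Gu (2016) would bound this norm by $2L$. That lemma therefore does not follow from the restricted conditions alone. We use Lemma A.5 in its place.

## 6 Conclusions

Under restricted strong convexity and smoothness at the true rank, the requirement $L/\mu<4/3$ can be relaxed to $L/\mu<2+\sqrt2$ at every fixed rank. At any larger ratio, no algorithm substantially improves on exhaustive search. We have not settled the boundary case $L/\mu=2+\sqrt2$. It also remains open whether the cost can be made polynomial in $r$ throughout the range below the threshold.

## A Proofs of the Main Theory

### A.1 Proof of Theorem 5.4

We modify $g_\Pi$ twice. The first modification makes it exactly equal to $g_0$ at typical points, and the second makes its gradient vanish at $X^*=\sqrt2\,\Pi$. The four lemmas below are proved in Sections B.1–B.4.

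**Lemma A.1** (Quadratic Growth). For all $Z\in\mathcal M$, $\ \frac{\mu_*}2\|Z-X^*\|^2\le g_\Pi(Z)\le\frac12\|Z-X^*\|^2$.

For $\eta\in(0,1)$, fix a smooth nondecreasing function $\chi_\eta:\mathbb R\to[0,1]$ with $|\chi_\eta'|,|\chi_\eta''|\le\eta$ that equals $1$ on $[\log\eta,\infty)$ and $0$ on $(-\infty,\log\eta_0]$. Here $\eta_0\in(0,\eta)$ depends only on $\eta$. Such a function is obtained by stretching a fixed smooth step. We set $\chi_\eta(\log0)=0$.

Write $Z_\perp=(I-\Pi)Z(I-\Pi)$, and measure the overlap of $Z$ with $\Pi$ by
$$\nu(Z)=\max_{\|\Gamma\|_2\le2}\Big\{\langle\Gamma,Z-Z_\perp\rangle-\tfrac12\|\Gamma\|^2\Big\},\qquad\rho_\Pi(Z)=\frac{\nu(Z)}{r+\|Z\|^2}.$$

**Lemma A.2** (Concealment). Let $\eta\le10^{-3}$, $\mu_1=\mu_*-24\eta$ and $L_1=1+24\eta$.

(a) If $\rho_\Pi(Z)\le\eta$, then $\|Z-X^*\|^2\ge0.81(\|Z\|^2+2r)$.

(b) The function $g=g_0+\chi_\eta(\log\rho_\Pi)\,(g_\Pi-g_0)$ is $\mu_1$-strongly convex and $L_1$-smooth, and
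$$\tfrac{\mu_1}2\|Z-X^*\|^2\le g(Z)\le\tfrac{L_1}2\|Z-X^*\|^2\qquad\text{for all }Z\in\mathcal M.\tag{A.1}$$

**Lemma A.3** (Small Overlap). Let $\Pi$ be a uniformly random projector of rank $r$, and let $d\ge4r/\eta_0$. For every fixed $Z\in\mathbb R^{d\times d}$,
$$\mathbb P(\rho_\Pi(Z)\ge\eta_0)\le2e^{-crd},$$
where $c>0$ depends only on $\eta_0$.

**Lemma A.4** (Stationarity). Let $X^*$ have rank exactly $r$, and let $g$ be $\mu_1$-strongly convex and $L_1$-smooth and satisfy (A.1). Let $0<\mu_2<\mu_1$ and $L_2>L_1$. Then there is a continuously differentiable, $\mu_2$-strongly convex function $f$ such that:

- $\nabla f(X^*)=0$;
- $f$ satisfies Condition 5.2 with parameter $L_2$;
- $f=g$ on a neighborhood of every $Z\in\mathcal M$ with $\|Z-X^*\|\ge1/2$.

*Proof of Theorem 5.4.* Choose $\eta\le10^{-3}$ so that $\mu_2=\mu_*-25\eta$ and $L_2=1+25\eta$ satisfy $L_2/\mu_2\le L/\mu$. It suffices to prove the theorem with parameters $\mu_2,L_2$, with $\|X^*\|=\sqrt{2r}$, and with error $0.9\sqrt{2r}$. Indeed, we can multiply the loss by $\mu/\mu_2$, and the substitution $\mathcal L(Z)\mapsto\mathcal L(\sqrt{2r}Z)/(2r)$ preserves the curvature bounds.

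Fix $\Pi$, and let $g$ and $f$ be given by Lemmas A.2 and A.4. For queries in $\mathcal M$, take $\mathcal L=f$.

For unrestricted queries, take $\mathcal L=g+w\,(f-g)$, where $w$ is smooth, equals $1$ within distance $3/4$ of $X^*$, and vanishes beyond distance $1$. This function equals $f$ near every point of $\mathcal M$. In both cases, Conditions 5.1–5.3 therefore hold with $\epsilon=0$.

Let $Z$ be a permitted query with $\rho_\Pi(Z)<\eta_0$. Lemma A.2(a) gives $\|Z-X^*\|\ge0.9\sqrt{2r}>1$. Hence $\mathcal L=g=g_0$ on a neighborhood of $Z$.

Now replace $\mathcal L(Z)$ by $\mathcal L(O^\top ZO)$, where $O$ is uniform on $SO(d)$. This replaces $\Pi$ by the uniformly random projector $O\Pi O^\top$ and leaves $g_0$ unchanged.

Fix the randomness of the algorithm and run it on $g_0$. Its queries $Z_1,\dots,Z_T$ and its output $Z_{T+1}$ do not depend on $O$. By Lemma A.3, all of them have overlap less than $\eta_0$, except with probability $2(T+1)e^{-crd}$. On this event, induction on the queries shows that the run on $\mathcal L$ is identical to the run on $g_0$. Its output $Z_{T+1}$ has error at least $0.9\sqrt{2r}$ by Lemma A.2(a). Averaging over the randomness of the algorithm completes the proof. $\square$

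### A.2 Proof of Theorem 5.5

Dividing the loss by $L$, we assume here and in Sections B.5–B.6 that $L=1$, so that $\mu=1-\theta>1/4$. Let $\zeta=\sqrt{2r}\,\epsilon$. Condition 5.3 gives $|\langle\nabla\mathcal L(X^*),\Delta\rangle|\le\zeta\|\Delta\|$ whenever $\operatorname{rank}\Delta\le2r$. Hence, for $Z\in\mathcal M$ and $x=\|Z-X^*\|$,
$$\tfrac18x^2-\zeta x\le\mathcal L(Z)-\mathcal L(X^*)\le\tfrac12x^2+\zeta x.\tag{A.2}$$

**Lemma A.5** (Four-Point Inequality). For all $X,Y,Z\in\mathcal M$,
$$2\langle\nabla\mathcal L(X^*)-\nabla\mathcal L(X),Y-Z\rangle\ge2\langle X^*-X,Y-Z\rangle-\theta\big(\|Y-X\|^2+\|Z-X^*\|^2\big).$$

Let the columns of $B$ be an orthonormal basis of $\mathrm{row}(X^*)$. For a node whose subspaces have orthogonal projectors $P$ and $Q$, define the potential
$$\Psi=\|(I-P)X^*\|^2+\|X^*(I-Q)\|^2+R^2\|B^\top(I-Q)\|^2 .$$

**Lemma A.6** (Progress). Suppose that $\|W_s-X^*\|\le R$ and $\zeta\le\tau R$. At every node of depth less than $K$ in stage $s$, either some query is within $R/8$ of $X^*$, or some child has potential smaller by at least $2^{-30}\omega^2R^2$.

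*Proof of Theorem 5.5.* Let $W,X\in\mathcal M$ satisfy $\mathcal L(W)\le\mathcal L(X)$, and put $x=\|W-X^*\|$ and $y=\|X-X^*\|$. By (A.2), $(x-4\zeta)^2\le4y^2+8\zeta y+16\zeta^2\le(2y+4\zeta)^2$. Therefore
$$\|W-X^*\|\le2\|X-X^*\|+8\zeta.\tag{A.3}$$

Consider a stage in which the hypotheses of Lemma A.6 hold. The potential is nonnegative, and at the root it is at most $(r+2)R^2$. It cannot decrease by $2^{-30}\omega^2R^2$ on $K$ consecutive steps, so some query is within $R/8$ of $X^*$. By (A.3),
$$\|W_{s+1}-X^*\|\le R/4+8\tau R\le R/2 .$$

Let $s_0$ be the first index with $\zeta>\tau2^{-s_0}R_0$, or $\infty$ if there is none. By induction, $\|W_s-X^*\|\le2^{-s}R_0$ for $s\le s_0$. For $s>s_0$ we have $\mathcal L(W_s)\le\mathcal L(W_{s_0})$, so (A.3) gives $\|W_s-X^*\|\le(2/\tau+8)\zeta$. This proves the error bound.

To count queries, let the implied constants depend on $\omega$. Every subspace in the algorithm has dimension $O(Kr)=O(r^2)$. The volume bound for nets gives $e^{O(r^4)}$ queries and children per node. The depth is $K=O(r)$, so each stage makes $e^{O(r^5)}$ queries. $\square$

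## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Let $W=JZ\in\mathcal M$. Since $JX^*=X^*$, we have $\|W-X^*\|=\|Z-X^*\|$. By (3.1), it suffices to show that
$$0\le m(W)\le\tfrac12\|W-X^*\|^2 .$$

For the lower bound, let $F\in\mathcal F$ be the projector onto $\mathrm{row}(W)$. Then $\langle F,W\rangle=\operatorname{tr}W$ and $\|F\|^2\le r$, so $h(W)\ge\operatorname{tr}W-r/2$.

For the upper bound, let $F$ attain the maximum in $h(W)$, and let $p_1\ge\dots\ge p_d$ be its eigenvalues. Put $A=F+\sqrt2\,\Pi-I$. The eigenvalues of $A$ are at least $-1$, and the $i$-th largest is at most $p_i+\sqrt2-1$. Since $0\le p_i\le1$,
$$\sigma_i(A)^2\le\max\big\{1,(p_i+\sqrt2-1)^2\big\}\le1+p_i^2 .$$
Von Neumann's trace inequality and $\operatorname{rank}W\le r$ now give
$$m(W)-\tfrac12\|W-X^*\|^2=\langle A,W\rangle-\tfrac12\|W\|^2-\tfrac12\|F\|^2-\tfrac r2\le\tfrac12\sum_{i\le r}\sigma_i(A)^2-\tfrac12\|F\|^2-\tfrac r2\le0.\qquad\square$$

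### B.2 Proof of Lemma A.2

(a) Taking $\Gamma=\sqrt\eta\,\Pi$ gives $\nu(Z)\ge\sqrt\eta\langle\Pi,Z\rangle-\eta r/2$. If $\rho_\Pi(Z)\le\eta$, it follows that $\langle\Pi,Z\rangle\le\sqrt\eta(\|Z\|^2+2r)$. Hence
$$\|Z-X^*\|^2=\|Z\|^2+2r-2\sqrt2\langle\Pi,Z\rangle\ge(1-2\sqrt{2\eta})(\|Z\|^2+2r),$$
and $1-2\sqrt{2\eta}\ge0.81$.

(b) Let $h_1(Z)=h(JZ)$, $h_0(Z)=h(-Z)$ and $E=g_\Pi-g_0=(h_0-h_1)/\sqrt2$. We first show that
$$|E|\le\nu,\qquad\|\nabla E\|\le2\sqrt\nu.\tag{B.1}$$

Since $JZ_\perp=-Z_\perp$, the functions $h_0$ and $h_1$ agree at $Z_\perp$. Their gradients there are $-F$ and $JF$, where $F$ is the unique maximizer in $h(-Z_\perp)$. The matrix $F_\perp$ lies in $\mathcal F$, has the same inner product with $Z_\perp$, and has no larger norm. Thus $F=F_\perp$, and the gradients agree as well.

Each $h_i$ is convex and $1$-smooth, and its gradients have spectral norm at most $1$. Put $\Gamma_i=\nabla h_i(Z)-\nabla h_i(Z_\perp)$, so that $\|\Gamma_i\|_2\le2$. Two applications of Lemma C.1 give
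$$\tfrac12\|\Gamma_i\|^2\le D_{h_i}(Z,Z_\perp)=\langle\Gamma_i,Z-Z_\perp\rangle-D_{h_i}(Z_\perp,Z)\le\langle\Gamma_i,Z-Z_\perp\rangle-\tfrac12\|\Gamma_i\|^2\le\nu(Z).$$
Since $\sqrt2E(Z)=D_{h_0}(Z,Z_\perp)-D_{h_1}(Z,Z_\perp)$ and $\sqrt2\nabla E(Z)=\Gamma_0-\Gamma_1$, this proves (B.1).

The map $Z\mapsto Z-Z_\perp$ is an orthogonal projection. Hence $\nu$ is nonnegative, convex and $1$-smooth, with $\nu(Z)\le\frac12\|Z\|^2$ and $\|\nabla\nu\|^2\le2\nu$. Where $\nu>0$, each of $\log\nu$ and $\log(r+\|Z\|^2)$ has gradient norm at most $\sqrt{2/\nu}$. Their Hessians have operator norms at most $2/\nu$ and $1/\nu$, respectively, almost everywhere. For $\psi=\chi_\eta(\log\rho_\Pi)$, this gives
$$\|\nabla\psi\|\le3\eta/\sqrt\nu,\qquad\|\nabla^2\psi\|_{\rm op}\le12\eta/\nu .$$

On the open set $\{\rho_\Pi<\eta_0\}$, which contains $\{\nu=0\}$, we have $g=g_0$. Thus $g$ has a locally Lipschitz gradient, and almost everywhere
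$$\nabla^2g=(1-\psi)\nabla^2g_0+\psi\nabla^2g_\Pi+\nabla\psi\otimes\nabla E+\nabla E\otimes\nabla\psi+E\,\nabla^2\psi .$$
The sum of the first two terms has spectrum in $[\mu_*,1]$. By (B.1), the remaining terms have total operator norm at most $24\eta$. This proves the curvature bounds.

Finally, $g=g_\Pi$ where $\rho_\Pi\ge\eta$. Elsewhere, (B.1) and part (a) give
$$|g(Z)-g_\Pi(Z)|\le\eta(r+\|Z\|^2)\le2\eta\|Z-X^*\|^2 .$$
Together with Lemma A.1, this proves (A.1). $\square$

### B.3 Proof of Lemma A.3

Let $M=8/\eta_0$. Split the SVD of $Z$ as $Z=Z'+Z''$, where $Z'$ contains the singular values that are at most $M$. Then $\|Z''\|_*\le\|Z\|^2/M$. Using $Z-Z_\perp=\Pi Z+(I-\Pi)Z\Pi$, we obtain
$$\nu(Z)\le\tfrac12\|Z'-Z'_\perp\|^2+2\|Z''-Z''_\perp\|_*\le\tfrac12\big(\|\Pi Z'\|^2+\|Z'\Pi\|^2\big)+\tfrac{\eta_0}2\|Z\|^2 .$$

Write $\Pi=O\Pi_0O^\top$ with $O$ uniform on $SO(d)$. The quantity $\|\Pi Z'\|=\|\Pi_0O^\top Z'\|$ is $M$-Lipschitz in $O$, and its mean is at most $\sqrt{r/d}\,\|Z\|$. Apply Lemma C.2 with $t=\sqrt{\eta_0r}/2$. Except with probability $\exp(-c_0\eta_0rd/(4M^2))$,
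$$\|\Pi Z'\|^2<\frac{2r}d\|Z\|^2+\frac{\eta_0r}2\le\frac{\eta_0}2(r+\|Z\|^2).$$
The same holds for $\|Z'\Pi\|^2$. When both bounds hold, $\rho_\Pi(Z)<\eta_0$. $\square$

### B.4 Proof of Lemma A.4

Let $q(Z)=g(Z)-\frac{\mu_2}2\|Z-X^*\|^2$, $\lambda=\mu_1-\mu_2$ and $\Lambda=L_1-\mu_2$. Then $q$ is convex and $\Lambda$-smooth, and
$$\tfrac\lambda2\|Z-X^*\|^2\le q(Z)\le\tfrac\Lambda2\|Z-X^*\|^2\qquad(Z\in\mathcal M).\tag{B.2}$$

We first claim that, for some finite $C_1$,
$$|q(Z)-q(X)|\le C_1\big(\|X-X^*\|+\|Z-X^*\|\big)\|Z-X\|\qquad(X,Z\in\mathcal M).\tag{B.3}$$
Since $\nabla q$ is Lipschitz, it suffices to bound $|\langle\nabla q(X^*),Z-X\rangle|$ in this way. Near $X^*$, the set $\mathcal M$ is a smooth manifold. It is the graph, over its tangent space, of a smooth map whose derivative vanishes at $X^*$. The gradient $\nabla q(X^*)$ is normal to the tangent space, because $X^*$ minimizes $q$ on $\mathcal M$. The mean value theorem gives the bound when $X$ and $Z$ are both close to $X^*$. Otherwise $\|X-X^*\|+\|Z-X^*\|$ is bounded below, and the Cauchy–Schwarz inequality suffices.

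For a small $\eta'<\lambda/8$, define $\phi$ by $\phi'(t)=\chi_{\eta'}(\log t)$ for $t>0$, $\phi'(t)=0$ for $t\le0$, and $\phi(t)=t$ for $t\ge\eta'$. Put
$$f(Z)=\tfrac{\mu_2}2\|Z-X^*\|^2+\phi(q(Z)).$$
Since $\phi$ is convex and nondecreasing, $f$ is $\mu_2$-strongly convex. Since $\phi'(0)=0$, we have $\nabla f(X^*)=0$. Moreover, $f=g$ on the open set $\{q>\eta'\}$, which by (B.2) contains every $Z\in\mathcal M$ with $\|Z-X^*\|\ge1/2$.

It remains to verify Condition 5.2. Let $X,Z\in\mathcal M$, $s=q(X)\ge0$ and $t=q(Z)\ge0$. Then
$$D_{\phi\circ q}(Z,X)=\phi'(s)D_q(Z,X)+D_\phi(t,s).$$
From $0\le\phi'\le1$ we get
$$D_\phi(t,s)\le(1-\phi'(s))t+s.\tag{B.4}$$
From $\phi''(x)\le\eta'/x$ we get, for $s>0$,
$$D_\phi(t,s)\le\eta'\big(t\log(t/s)-t+s\big)\le\eta'(t-s)^2/s.\tag{B.5}$$
Fix $\delta>0$ with $\mu_2+\Lambda\big((1+\delta)^2+\delta^2\big)\le L_2$.

**Case 1:** $\|X-X^*\|\le\delta\|Z-X\|$. By (B.2) and (B.4),
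$$D_{\phi\circ q}(Z,X)\le\tfrac\Lambda2\big((1+\delta)^2+\delta^2\big)\|Z-X\|^2 .$$

**Case 2:** $\|X-X^*\|>\delta\|Z-X\|$. By (B.3), $|t-s|\le C_1(2+1/\delta)\|X-X^*\|\|Z-X\|$. Then (B.2) and (B.5) give
$$D_{\phi\circ q}(Z,X)\le\Big(\frac\Lambda2+\frac{2\eta'C_1^2(2+1/\delta)^2}\lambda\Big)\|Z-X\|^2 .$$

For sufficiently small $\eta'$, both cases give $D_f(Z,X)\le\frac{L_2}2\|Z-X\|^2$. The choice of $\eta'$ may depend on $d$, since it does not enter Lemma A.3. $\square$

### B.5 Proof of Lemma A.5

Expanding at $X$ and at $X^*$, Conditions 5.1 and 5.2 give
$$\mathcal L(Y)-\mathcal L(Z)\ge\langle\nabla\mathcal L(X),Y-Z\rangle+\tfrac\mu2\|Y-X\|^2-\tfrac12\|Z-X\|^2,$$
$$\mathcal L(Y)-\mathcal L(Z)\le\langle\nabla\mathcal L(X^*),Y-Z\rangle+\tfrac12\|Y-X^*\|^2-\tfrac\mu2\|Z-X^*\|^2 .$$
Combine these, substitute $\mu=1-\theta$, and use the identity
$$\|Y-X\|^2-\|Z-X\|^2-\|Y-X^*\|^2+\|Z-X^*\|^2=2\langle X^*-X,Y-Z\rangle.\qquad\square$$

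### B.6 Proof of Lemma A.6

Fix a node $(\mathcal U,\mathcal V)$ with projectors $P,Q$, and let $e=\|X^*-PX^*Q\|$. Since $W_s\in\mathcal U\otimes\mathcal V$, we have $e\le R$.

**Step 1: the query.** The potential does not depend on the choice of the basis $B$, so choose its columns $b_j$ to make $B^\top QB$ diagonal. With $a_j=X^*b_j$, we have $X^*=\sum_ja_jb_j^\top$. Write
$$\bar a_j=Pa_j,\qquad\tilde a_j=a_j-\bar a_j,\qquad\bar b_j=Qb_j,\qquad\tilde b_j=b_j-\bar b_j .$$
All the vectors $\bar b_j,\tilde b_j$ are mutually orthogonal. Hence $e^2=\sum_je_j^2$, where $e_j^2=\|a_j\|^2-\|\bar a_j\|^2\|\bar b_j\|^2$.

Call $j$ *heavy* if $\|\tilde a_j\|\le\|\bar a_j\|$ and $\|\tilde b_j\|\le\|\bar b_j\|$, and *light* otherwise. For light $j$,
$$e_j^2\le\|a_j\|^2\le2e_j^2.\tag{B.6}$$
Let $\bar X=\sum_{j\text{ heavy}}\bar a_j\bar b_j^\top$. Then $\|\bar X-X^*\|\le\sqrt2e$, so $\|\bar X-W_s\|\le3R$.

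Some net point $X'$ is within $\tau R/2$ of $\bar X$. Since $\bar X\in\mathcal M$, the query $X=\mathcal P_r(X')\in\mathcal U\otimes\mathcal V$ satisfies $\|X-\bar X\|\le\tau R$. If $e\le R/16$, then $\|X-X^*\|\le R/8$ and we are done. Assume from now on that $e>R/16$, and put $H=-\nabla\mathcal L(X)$.

**Step 2: the test matrices.** In the span of the top $5r$ right singular vectors of $H$, choose orthonormal vectors $v_j$ orthogonal to both $\mathcal V+\mathrm{row}(X^*)$ and $H^\top(\mathcal U+\mathrm{col}(X^*))$. This is possible because there are at most $4r$ constraints.

Let $u_j=Hv_j/\|Hv_j\|$. If $Hv_j=0$, let $u_j$ be any unit vector orthogonal to $\mathcal U+\mathrm{col}(X^*)$. In both cases,
$$u_j\perp\mathcal U+\mathrm{col}(X^*),\qquad u_j^\top Hv_j\ge\sigma_{5r}(H).\tag{B.7}$$

For heavy $j$, set $t_j=\gamma_j=1$. For light $j$, set $t_j=1/\sqrt2$, and set $\gamma_j=\|\bar a_j\|^2/\|\tilde a_j\|^2$ if $\|\tilde a_j\|>\|\bar a_j\|$ and $\gamma_j=\|\bar b_j\|^2/\|\tilde b_j\|^2$ otherwise. Thus $\gamma_j\in[0,1]$. With $\beta_j=\sqrt{1-\gamma_j^2}$, define
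$$a_j^\pm=\bar a_j-\gamma_j\tilde a_j\pm\beta_j\|\tilde a_j\|u_j,\qquad b_j^\pm=\bar b_j-\gamma_j\tilde b_j\pm\beta_j\|\tilde b_j\|v_j,$$
$$Y=\sum_jt_ja_jb_j^\top,\qquad Z^\pm=\sum_jt_ja_j^\pm(b_j^\pm)^\top .$$
These matrices lie in $\mathcal M$. Also $PYQ=PZ^\pm Q$, so $\langle X,Y-Z^\pm\rangle=0$.

**Step 3: the gradient correlates with the test direction.** Consider
$$I^\pm=2\langle X^*,Y-Z^\pm\rangle-\theta\big(\|Y-\bar X\|^2+\|Z^\pm-X^*\|^2\big).$$
The spaces $\mathrm{span}\{\bar b_j,\tilde b_j,v_j\}$ are mutually orthogonal, so $I^\pm$ splits into a sum over $j$.

For light $j$, we have $\|a_j^\pm\|=\|a_j\|$ and $\|b_j^\pm\|=1$. The choice of $\gamma_j$ gives $\langle a_j,a_j^\pm\rangle\langle b_j,b_j^\pm\rangle=0$. The contribution of $j$ is therefore
$$\big(2t_j-\theta(2t_j^2+1)\big)\|a_j\|^2=\omega\|a_j\|^2\ge\omega e_j^2 .$$

For heavy $j$, let $o_j=\|\bar a_j\|^2\|\tilde b_j\|^2+\|\tilde a_j\|^2\|\bar b_j\|^2$. Then $e_j^2=o_j+\|\tilde a_j\|^2\|\tilde b_j\|^2\le\frac32o_j$. The contribution of $j$ is
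$$4o_j-\theta(e_j^2+4o_j)\ge\frac{8-11\theta}3\,e_j^2\ge\omega e_j^2,$$
where the last inequality uses $\theta<1/\sqrt2$.

Thus $I^\pm\ge\omega e^2$. The same decomposition and (B.6) give $\|Y-\bar X\|\le e$ and $\|Y-Z^\pm\|\le2e$.

Apply Lemma A.5 to $X,Y,Z^\pm$. Replacing $\bar X$ by $X$ increases $\|Y-\bar X\|^2$ by at most $3\tau R^2$. The term containing $\nabla\mathcal L(X^*)$ is at most $4\zeta e\le4\tau R^2$ in absolute value. Averaging over the sign, the matrix $\Delta=Y-\frac12(Z^++Z^-)$ satisfies
$$\langle H,\Delta\rangle\ge\tfrac12(\omega e^2-7\tau R^2)\ge2^{-10}\omega R^2.\tag{B.8}$$

**Step 4: the correlation lies in the enlarged subspaces.** We first show that
$$|\langle H,A\rangle|\le2R\|A\|\quad\text{whenever }\bar X+tA\in\mathcal M\text{ for all }t\in\mathbb R.\tag{B.9}$$
Scale $A$ so that $\|A\|=R$, and let $Z=\bar X\pm A$. Condition 5.2 for the pair $X,Z$ and Condition 5.1 for the pair $X,\bar X$ give
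$$\mathcal L(Z)\le\mathcal L(\bar X)\mp\langle H,A\rangle+\tfrac12(1+\tau)^2R^2 .$$
By (A.2), $\mathcal L(\bar X)-\mathcal L(Z)\le(1+\sqrt2\tau+2\tau^2)R^2$. This proves (B.9).

Let $\widehat P,\widehat Q$ project onto the subspaces $\widehat{\mathcal U},\widehat{\mathcal V}$ formed from this query. Put $P_1=\widehat P-P$, $Q_1=\widehat Q-Q$ and
$$\xi^2=\|P_1X^*\|^2+\|X^*Q_1\|^2+R^2\|B^\top Q_1\|^2 .$$
With $c_j=t_j(1+\gamma_j)\in[0,2]$, we have $\Delta=\Delta_1+\Delta_2+\Delta_3-\Delta_4$, where
$$\Delta_1=\sum_jc_j\tilde a_j\bar b_j^\top,\qquad\Delta_2=\sum_jc_j\bar a_j\tilde b_j^\top,$$
$$\Delta_3=\sum_{j\text{ light}}t_j\beta_j^2\,\tilde a_j\tilde b_j^\top,\qquad\Delta_4=\sum_{j\text{ light}}t_j\beta_j^2\|\tilde a_j\|\|\tilde b_j\|\,u_jv_j^\top .$$
Inequality (B.9) applies to each of $P_1\Delta_1$, $\Delta_2Q_1$ and $P_1\Delta_3$. In the first case, the rows of $\bar X+tA$ lie in the span of the $\bar b_j$. In the second, its columns lie in the span of the $\bar a_j$. In the third, it has one term of rank at most one for each $j$.

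Since $H\mathcal V\subseteq\widehat{\mathcal U}$ and the $\bar b_j$ are orthogonal,
$$\langle H,\Delta_1\rangle=\langle H,P_1\Delta_1\rangle\le4R\|P_1X^*\|\le4R\xi .$$

Next, $c_j=2$ for heavy $j$, so
$$\Delta_2Q_1=2PX^*Q_1-\sum_{j\text{ light}}(2-c_j)\bar a_jb_j^\top Q_1 .$$
By (B.6) and the Cauchy–Schwarz inequality, $\|\Delta_2Q_1\|\le2\|X^*Q_1\|+2\sqrt2R\|B^\top Q_1\|\le5\xi$. Since $H^\top\mathcal U\subseteq\widehat{\mathcal V}$,
$$\langle H,\Delta_2\rangle=\langle H,\Delta_2Q_1\rangle\le10R\xi .$$

Finally, $\|(I-\widehat P)H\|_2\le\sigma_{5r}(H)$, so (B.7) gives $\langle H,(I-\widehat P)\Delta_3\rangle\le\langle H,\Delta_4\rangle$. Since $P\Delta_3=0$ and the $\tilde b_j$ are orthogonal,
$$\langle H,\Delta_3-\Delta_4\rangle\le\langle H,P_1\Delta_3\rangle\le2R\|P_1X^*\|\le2R\xi .$$

Adding the three bounds gives $\langle H,\Delta\rangle\le16R\xi$. By (B.8), $\xi\ge2^{-14}\omega R$.

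**Step 5: the child.** The spaces $\mathrm{col}(P_1X^*)$ and $\mathrm{col}(Q_1B)$ have dimension at most $r$, and the second contains $\mathrm{row}(X^*Q_1)$. Choose net elements $\mathcal S$ and $\mathcal S'$ within distance $1/2$ of them. Projection onto $\mathcal S$ or $\mathcal S'$ retains at least half the norm of every vector in the corresponding space. The potential of the child $(\mathcal U+\mathcal S,\mathcal V+\mathcal S')$ is therefore smaller by at least $\xi^2/4\ge2^{-30}\omega^2R^2$. $\square$

## C Other Auxiliary Lemmas

**Lemma C.1** (Nesterov, 2004, Theorem 2.1.5). If $f$ is convex and $1$-smooth on the whole space, then $D_f(Z,X)\ge\frac12\|\nabla f(Z)-\nabla f(X)\|^2$ for all $X,Z$.

**Lemma C.2** (Meckes, 2019, Theorem 5.17). There is a universal constant $c_0>0$ with the following property. Let $d\ge3$, let $O$ be uniform on $SO(d)$, and let $\Phi:SO(d)\to\mathbb R$ be $M$-Lipschitz in the Frobenius norm. Then, for all $t>0$,
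$$\mathbb P\big(\Phi(O)\ge\mathbb E\Phi(O)+t\big)\le\exp(-c_0dt^2/M^2).$$
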